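# Choice of Weights for Indirect Elicitation with Any Number of Sub-Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A property such as skewness can be estimated by fitting a parametric model with a weighted sum of proper losses for $M$ sub-properties. If the model is misspecified, the estimate depends on the weights. For $M=2$, Hu and Kash showed that a comparison of slopes decides whether the estimate is monotone in a weight and which weight is best. For $M\ge3$ they proved monotonicity only when the model, the target and the trajectories of the fit are all linear.

We extend their theorem to every $M$, for nonlinear models and targets. An ordering of $M$ sensitivity ratios tells us which sub-loss should be dropped, or else leads to a formula for weights that recover the target exactly. We give a necessary and sufficient condition for monotonicity over a class of sufficiently curved sub-losses. It consists of $2^{M-1}-1$ determinant inequalities and reduces to the slope comparison when $M=2$. For $M\ge3$, some restriction on the sub-losses is unavoidable. Finally, we analyze skewness under log-normal, log-logistic, Weibull and Gamma models, for any amount of misspecification. On nonnegative data it is always optimal to give the mean zero weight. With squared losses, the estimate is always monotone in the first and third weights, while monotonicity in the second fails for some values of the other two.

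## 1 Introduction

Forecasts often concern a summary of a distribution, and proper losses are the standard way to evaluate them. Their characterization is well developed (Savage, 1971; Lambert et al., 2008). Variance and skewness have no strictly proper loss of their own, but they are functions of moments, which do. One can therefore score the moments with a weighted sum of losses and compute the target from the result.

Why should the weights matter? All positive weights reward the truth, but a parametric model usually cannot report the truth. Different proper losses can rank misspecified forecasts differently (Patton, 2020). Likewise, the limit of a moment estimator depends on its weighting matrix (Hall and Inoue, 2003). Andrews et al. (2025) describe the resulting range of estimates under local misspecification.

The closest work is that of Hu and Kash (2025), who asked how the estimate moves with each weight. Their simulations for variance and skewness mostly gave monotone curves, with the best weight often at an endpoint. Their main result, Theorem 6.3, explains this for two sub-properties through three cases, determined by the slopes of the model curve and of the target's contours. In higher dimensions they confine the fit to an orthant (Theorem 7.1) and treat linear models with linear targets and linear trajectories (Theorem 7.2). They leave open the general higher-dimensional theory, whether the true target is attainable, and how to compute a finite best weight.

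We view the fit as a cost minimization problem in which the errors in the sub-properties are inputs and the weights are prices. Bordered Hessians are the classical tool for such problems (Samuelson, 1947), and Dziewulski and Quah (2021) characterize monotone input demand under linear costs. Our question concerns a nonlinear function of all the inputs, uniformly over a class of separable costs. Two other results are close to parts of ours. Ben-Tal and Teboulle (1990) place a linear least squares fit in the convex hull of the exact fits to square subsystems. Hamada et al. (2019) show, under a rank condition, that weights parametrize the Pareto set of a strongly convex problem. Our models need be neither linear nor convex.

The results fall into four parts.

1. We extend the three-case theorem to every dimension and identify the weights that recover the target exactly (Theorem 5.3).
2. We characterize monotonicity in a weight over classes of sub-losses with a lower bound on curvature (Theorem 6.1).
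3. We show that for $M\ge3$, monotonicity in a weight for all accuracy-rewarding sub-losses forces the fitted target to depend on a single sub-property (Theorem 6.2).
4. We explain the simulations in higher dimensions, first for general models near the truth (Theorem 7.1) and then globally for skewness (Theorem 7.2).

## 2 Preliminaries

### 2.1 Proper and accuracy-rewarding losses

Let $L(r;p)=E_{X\sim p}[l(r,X)]$ be the expected loss of a real report $r$. The loss is *strictly proper* for a property $\hat r$ if $\hat r(p)$ is always its unique minimizer. It is *accuracy-rewarding* (Lambert et al., 2008) if $L(\cdot\,;p)$ strictly decreases up to $\hat r(p)$ and strictly increases afterwards. All sub-losses in this paper are finite and accuracy-rewarding.

### 2.2 Losses for expectations

Suppose that $\hat r(p)=E_p[Y]$. For a positive continuous function $w$, choose $\phi$ with $\phi''=w$. The Bregman loss $l(r,X)=-\phi(r)-\phi'(r)(Y-r)$ of Savage (1971) satisfies
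$$\partial_rL(r;p)=w(r)\,(r-\hat r(p)).\tag{1}$$
It is accuracy-rewarding for every $p$. The *squared loss* corresponds to $w=2$. Every loss that we construct has the form (1), so our counterexamples use actual proper losses.

## 3 Main problem

Fix a distribution $p$ with sub-properties $\hat r\in\mathbb R^M$, where $M\ge2$. The target is $\Gamma=t(\hat r)$ for a link function $t$. Let $\mathcal R_\Theta$ be the set of sub-property vectors of the parametric model.

**Problem 1** (Hu and Kash, 2025). Let $r^*(c)$ minimize $\sum_jc_jL_j(r_j;p)$ over $\mathcal R_\Theta$, and put $\gamma(c)=t(r^*(c))$. Determine how $\gamma$ varies with each $c_i$, and which weights minimize $|\gamma(c)-\Gamma|$.

Weights are nonnegative, and at most one is zero. When $c_i$ varies, the other weights $c_{-i}$ are fixed and positive. An infinite weight is understood as a limit. Like Hu and Kash, we assume that minimizers exist. Our positive results hold for every choice among tied minimizers.

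We work with a monotone hypersurface, as they do. Let $\mathcal R_\Theta\subseteq\{F=0\}$, where $F$ is continuous on an open box $I\ni\hat r$ and is strictly increasing or strictly decreasing in each coordinate. Misspecification means that $F(\hat r)\ne0$. By choosing the sign of $F$ and the coordinates $x_j=\pm(r_j-\hat r_j)$, we arrange that $F(0)<0$ and that $F$ increases in every $x_j$. Write $\ell_j(x_j)=L_j(r_j;p)-L_j(\hat r_j;p)$ and
$$\Sigma=\{x\in I:x\ge0,\ F(x)=0\},\qquad \Sigma^\circ=\{x\in\Sigma:x_j>0\text{ for all }j\}.$$

**Standing assumption.** The model contains $\Sigma$, the link $t$ is continuous on $\Sigma$, and $\Sigma$ meets each axis in a point $A_j=a_je_j$.

Thus $A_j$ fits every sub-property exactly except the $j$-th. The proofs of Hu and Kash use the same axis points.

**Remark 1.** By monotonicity, $\Sigma$ is a compact subset of $\prod_j[0,a_j]$, and each ray from $0$ in the nonnegative orthant meets it once. Radial projection is therefore a homeomorphism from $\Sigma$ onto a simplex, and $\Sigma^\circ$ is connected and dense in $\Sigma$. Projecting $x_{-i}$ in the same way identifies each slice $\Sigma_s=\Sigma\cap\{x_i=s\}$, for $0<s<a_i$, with a simplex whose relative interior is $\Sigma_s\cap\Sigma^\circ$.

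## 4 Elementary theoretical framework

We first locate the minimizer and then describe the path that it follows. Subscripts on $F$ and $t$ denote partial derivatives.

**Definition 4.1** (Smooth problem). The model and link are *smooth* if $F$ is $C^2$ and $t$ is $C^1$ near $\Sigma$, with every $F_j>0$ on $\Sigma$. A sub-loss is *smooth* if $\ell_j$ is $C^2$ on $[0,a_j]$, with $\ell_j'(0)=0$ and $\ell_j'>0$ on $(0,a_j]$. The problem is smooth if all of these are.

**Definition 4.2** (Sensitivity ratio). For a smooth model and link, let $\rho_j=t_j/F_j$. This is the change in the target per unit of misspecification absorbed by sub-property $j$.

Parts (1) and (2) of the next lemma adapt the dominance and weight-comparison arguments of Hu and Kash.

**Lemma 4.1.**

1. *Every minimizer lies in $\Sigma$. If $c_k=0$, the minimizer is $A_k$.*
2. *If $x$ and $x'$ are minimizers for $c_i<c_i'$ with the same $c_{-i}$, then $x_i'\le x_i$.*
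3. *In a smooth problem with positive weights, the inequality in (2) is strict. Every minimizer lies in $\Sigma^\circ$ and satisfies, for some $\lambda>0$,*
$$c_j\ell_j'(x_j)=\lambda F_j(x)\quad\text{for all }j.\tag{2}$$

***Proof.*** (1) Suppose that $F(x)=0$ and that $x$ has a negative coordinate. Its positive part satisfies $F(x^+)>0$, so $\alpha x^+\in\Sigma$ for some $\alpha\in(0,1)$. This point strictly improves every nonzero coordinate of $x$ and leaves the others at zero. Hence $x$ is not optimal for positive weights. If $c_k=0$, then $A_k$ is the only model point with total loss zero.

(2) Adding the two optimality inequalities gives $(c_i'-c_i)(\ell_i(x_i')-\ell_i(x_i))\le0$.

(3) Suppose that $x_j=0$, and choose $k$ with $x_k>0$. Raising $x_j$ and lowering $x_k$ along $\Sigma$ changes the loss at the rate $-c_k\ell_k'(x_k)F_j/F_k<0$. So minimizers are interior, and (2) is the Lagrange condition. If $x_i'=x_i$, then $x$ and $x'$ have the same loss outside coordinate $i$, and $x$ is optimal for both weight vectors. This is impossible, since (2) determines $c$ from $x$ up to scale. $\square$

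For a smooth problem and a fixed index $i$, put $N=\{1,\dots,M\}\setminus\{i\}$. On $\Sigma^\circ$ define
$$H=\operatorname{diag}\big(F_j\ell_j''/\ell_j'\big)-\nabla^2F,\qquad V=\{y:\nabla F\cdot y=0\},\qquad V_i=\{y\in V:y_i=0\}.$$

**Lemma 4.2.** *Suppose that $H$ is positive definite on $V_i$ throughout $\Sigma^\circ$, and fix $c_{-i}$. For each $s\in(0,a_i)$, exactly one point $\xi(s)\in\Sigma_s\cap\Sigma^\circ$ satisfies (2) for all $j\in N$ with some $\lambda>0$. It uniquely minimizes $\sum_{j\in N}c_j\ell_j$ on $\Sigma_s$. The path $\xi$ is $C^1$, and for some scalar $\mu(s)$,*
$$\dot\xi_i=1,\qquad\nabla F\cdot\dot\xi=0,\qquad(H\dot\xi)_j=\mu F_j\quad(j\in N).\tag{3}$$
*If $H$ is positive definite on $V$ throughout $\Sigma^\circ$, then the total loss has a unique minimizer for every $c$.*

***Proof.*** We use the covering argument behind Hadamard's global inverse theorem. Let $m_j=\ell_j'/F_j$. The derivative of $\log m_j$ in a direction $y$ is $(Hy)_j/F_j$. Define $\Phi=(m_j)_{j\in N}/\sum_{j\in N}m_j$.

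The map $\Phi$ is continuous on the compact slice $\Sigma_s$, and $\Phi_j=0$ exactly when $x_j=0$. So it restricts to a proper map from $\Sigma_s\cap\Sigma^\circ$ to the open simplex. If its derivative vanishes on $y\in V_i$, then $(Hy)_j=\mu F_j$ for all $j\in N$ and some $\mu$. This gives $y^\top Hy=0$ and hence $y=0$.

A proper local diffeomorphism onto a connected manifold is a covering. The domain is connected and the simplex is simply connected, so this covering is a bijection. Condition (2) on $N$ says that $\Phi\propto(1/c_j)_{j\in N}$, and it therefore has exactly one solution. Minimizers on $\Sigma_s$ exist, and they are interior as in Lemma 4.1(3). So this solution is the unique minimizer.

The implicit function theorem shows that $\xi$ is $C^1$. Differentiating $F(\xi)=0$ and $\log c_j+\log m_j(\xi)=\log\lambda$ gives (3). For the last assertion, repeat the argument on $\Sigma$ with all $M$ indices. $\square$

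In this setting every minimizer with $c_i>0$ lies on $\xi$, and $\xi(s)\to A_i$ as $s\to a_i$. Raising $c_i$ lowers $s$, possibly by jumps. Consequently,
$$\nabla t\cdot\dot\xi\ge0\ \text{ on }(0,a_i)\quad\Longrightarrow\quad\gamma\text{ is nonincreasing in }c_i.\tag{4}$$
The reverse inequality makes $\gamma$ nondecreasing.

## 5 Extensive analysis for $M$-D cases

### 5.1 Assumption for the parametric sub-properties

When $M=2$, improving one sub-property must worsen the other. In higher dimensions it may improve some of the others as well. The following condition prevents this by requiring the sub-losses to curve more than the model.

**Condition (C).** The problem is smooth, and on $\Sigma^\circ$,
$$\frac{\ell_j''}{\ell_j'F_j}>4(M-1)\beta\quad\text{for all }j,\qquad\text{where }\beta=\max_{k,l}\frac{|F_{kl}|}{F_kF_l}.$$

For a linear model, (C) says that $\ell_j''>0$. For squared losses it says that $4(M-1)\beta F_jx_j<1$, which holds when the truth is close enough to the model. Every smooth model satisfies (C) with $\ell_j'(z)=ze^{Kz}$ and $K$ large. The condition involves neither the weights nor the values of the target.

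**Theorem 5.1.** *Under (C), $H$ is positive definite, so minimizers are unique. For every $i$ and $c_{-i}$, the numbers $\omega_j=-F_j\dot\xi_j/F_i$, $j\in N$, are positive and sum to one. Moreover,*
$$\nabla t\cdot\dot\xi=F_i\Big(\rho_i-\sum_{j\in N}\omega_j\rho_j\Big).\tag{5}$$

***Proof.*** Put $q_j=\ell_j''/(\ell_j'F_j)$. For $y\ne0$ and $\tilde y_j=F_jy_j$,
$$y^\top Hy\ge\sum_jq_j\tilde y_j^2-\beta\|\tilde y\|_1^2\ge\big(\min_jq_j-M\beta\big)\|\tilde y\|_2^2>0.$$
So Lemma 4.2 applies. Let $z_j=F_j\dot\xi_j/F_i$. Then (3) becomes $z_i=1$, $\sum_jz_j=0$ and
$$q_jz_j=\nu+b_j\quad(j\in N),\qquad b_j=\sum_k\frac{F_{jk}}{F_jF_k}z_k,\qquad|b_j|\le\beta\|z\|_1,\tag{6}$$
where $\nu=\mu/F_i$. The negative entries of $z$ sum to $-\|z\|_1/2$. Hence some $j\in N$ has $z_j\le-\|z\|_1/(2(M-1))$. If some $k\in N$ had $z_k\ge0$, then
$$2\beta\|z\|_1\ge b_k-b_j=q_kz_k-q_jz_j\ge\frac{q_j\|z\|_1}{2(M-1)}>2\beta\|z\|_1,$$
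a contradiction. Thus $\omega_j=-z_j>0$ on $N$, and these numbers sum to one. Finally, $\nabla t\cdot\dot\xi=F_i\sum_j\rho_jz_j$, which is (5). $\square$

### 5.2 Assumption for the target property

**Definition 5.1** (Order of sub-properties). Write $j\preceq k$ if $t(x)\le t(x')$ whenever $x,x'\in\Sigma$ agree outside coordinates $j,k$ and $x_k<x_k'$. By convention $j\preceq j$.

For a smooth model and link, $dt/dx_k=F_k(\rho_k-\rho_j)$ along the arc that joins such points. So $j\preceq k$ means exactly that $\rho_j\le\rho_k$ on $\Sigma$.

**Theorem 5.2.** *If $1\preceq j\preceq M$ for all $j$, then $t(A_1)\le t(x)\le t(A_M)$ for all $x\in\Sigma$.*

***Proof.*** Start at $x$. For each $j\ne1$ in turn, set $x_j$ to zero and raise $x_1$ until $F=0$ again. This is possible because $F\ge0$ when $x_1=a_1$. No step increases $t$, and the last step ends at $A_1$. The upper bound is symmetric. $\square$

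### 5.3 General theory for $M$-D cases

Let $E_j=t(A_j)-\Gamma$ be the signed error when sub-loss $j$ is dropped. Combining the preceding results gives our main theorem.

**Theorem 5.3.** *For Problem 1 with any $M\ge2$, suppose that the sub-properties can be labeled so that $1\preceq j\preceq M$ for all $j$.*

- *(a) If $E_1\ge0$, then $c_1=0$ is optimal among all weight vectors, for all accuracy-rewarding sub-losses. The least error is $E_1$.*
- *(b) If $E_M\le0$, the same holds for $c_M=0$. The least error is $|E_M|$.*
- *(c) Suppose that $E_1<0<E_M$, that the problem is smooth, and that minimizers are unique, as they are under (C). Then some positive weights give $\gamma(c)=\Gamma$. These are exactly the positive multiples of*
$$c_j=\frac{F_j(x)}{\ell_j'(x_j)},\qquad\text{where }x\in\Sigma^\circ\text{ and }t(x)=\Gamma.\tag{7}$$

*In addition, if $M=2$ or (C) holds, then $\gamma$ is nondecreasing in $c_1$ and nonincreasing in $c_M$, for all values of the other weights.*

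***Proof.*** Lemma 4.1(1) and Theorem 5.2 give $E_1\le\gamma(c)-\Gamma\le E_M$. The bounds are attained at $c_1=0$ and $c_M=0$. This proves (a) and (b).

For (c), normalize the weights to sum to one. Let $X(c)\in\Sigma^\circ$ be the minimizer for positive $c$. It is continuous by compactness and uniqueness. Let $W(x)$ be the normalization of $(F_j(x)/\ell_j'(x_j))_j$. By (2), $W(X(c))=c$, so $X$ is injective.

By invariance of domain, the image of $X$ is open in $\Sigma^\circ$. It is also closed, because it equals $\{x:X(W(x))=x\}$. As $\Sigma^\circ$ is connected, $X$ is a bijection with inverse $W$. The function $t-\Gamma$ is negative near $A_1$ and positive near $A_M$, so it vanishes somewhere in $\Sigma^\circ$. This proves (c).

For $M=2$, monotonicity follows from Lemma 4.1(2) and $1\preceq2$. Under (C), the right side of (5) is nonpositive for $i=1$ and nonnegative for $i=M$. Now apply (4). $\square$

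**Remark 2.** Let $M=2$, with model curve $r_2=R(r_1)$ and contours $r_2=T(r_1)$. Then $\rho_1/\rho_2=T'/R'$, and $E_j$ has the sign of $\rho_j$ when $t$ is monotone in each coordinate. So (a) and (b) correspond to the equal-sign cases of Hu and Kash's Theorem 6.3. Part (c) corresponds to their third case, and (7) answers their question about attaining the true target.

When both slopes are negative, their comparison should be read in absolute value. For example, $R=-2r_1$, $t=r_1+r_2$ and $\hat r=(0,1)$ give $R'<T'$. The error is then $1/2$ at $c_1=0$ and $1$ at $c_2=0$.

**Remark 3.** The bijection in the proof of (c) does not use the ordering. In every smooth problem with unique minimizers, positive weights attain exactly the estimates $t(\Sigma^\circ)$. The infimum of the error is then $\min_\Sigma|t-\Gamma|$.

## 6 Exact conditions for the monotonicity pattern

Theorem 5.3 gives monotonicity in only two weights, and for $M\ge3$ it restricts the sub-losses. We now show that both limitations are real and determine the exact condition. Throughout this section the model and link are smooth. For the necessity statements we take the sub-properties to be expectations, so that all the losses in (1) are available.

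### 6.1 Sub-losses with a lower bound on curvature

**Definition 6.1** (Curvature floor). Let $\kappa_j$ be continuous on $[0,a_j]$ for each $j$. The class $\mathcal C_\kappa$ consists of the smooth sub-losses with $\ell_j''>\kappa_j\ell_j'$ on $(0,a_j)$. Put
$$B(x)=\operatorname{diag}\big(\kappa_j(x_j)F_j(x)\big)-\nabla^2F(x).$$
The floor $\kappa$ is *admissible for $i$* if $B$ is positive semidefinite on $V_i$ throughout $\Sigma^\circ$.

Admissible floors always exist. Any constant floor $K\ge\max_{j,\,x\in\Sigma}4(M-1)\beta F_j$ is admissible by the first estimate in the proof of Theorem 5.1, and its class satisfies (C). If $F$ is concave, then $\kappa=0$ is admissible. If $M=2$, then $V_i=\{0\}$ and every floor is admissible.

For each nonempty $J\subseteq N$, let $F_J$ and $t_J$ be the columns of partial derivatives indexed by $J$, and define
$$\Delta_J=\det\begin{pmatrix}B_{JJ}&-F_J&B_{Ji}\\F_J^\top&0&F_i\\t_J^\top&0&t_i\end{pmatrix}.$$
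In particular,
$$\Delta_{\{j\}}=F_iF_j^2(\rho_i-\rho_j).\tag{8}$$

**Theorem 6.1.** *Let $\kappa$ be admissible for $i$.*

1. *The estimate $\gamma$ is nonincreasing in $c_i$ for all sub-losses in $\mathcal C_\kappa$ and all $c_{-i}$ if and only if every $\Delta_J\ge0$ on $\Sigma^\circ$. The same holds with "nondecreasing" and "$\le0$".*
2. *If two of the $\Delta_J$ have opposite signs at a point of $\Sigma^\circ$, then $\gamma$ is not monotone in $c_i$ for some sub-losses in $\mathcal C_\kappa$ and some $c_{-i}$.*
3. *Suppose that there is no point of $\Sigma^\circ$ at which all the $\rho_j$ coincide. Then $\gamma$ is monotone in $c_i$ for all such sub-losses and weights, in a direction that may depend on them, if and only if one of the two sign conditions in (1) holds.*

*Sketch of proof.* Up to a positive factor, $\nabla t\cdot\dot\xi$ is a multi-affine polynomial in the excess curvatures of the sub-losses. Its coefficients are the $\Delta_J$. We show that all positive values of these curvatures occur, at any prescribed point, along a trajectory of global minimizers. Appendix A contains the full proof.

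**Corollary 6.1.1.** *If $\rho_j<\rho_i<\rho_k$ at some point of $\Sigma^\circ$, then $\gamma$ is not monotone in $c_i$ for some sub-losses satisfying (C) and some $c_{-i}$.*

***Proof.*** Apply (8) and Theorem 6.1(2) with a large constant floor. $\square$

So if the ratios are distinct at some point, at most two weights act monotonically for all sub-losses satisfying (C).

**Corollary 6.1.2.** *Let $F=\sum_jf_j(x_j)$ and $\kappa_j=f_j''/f_j'$. Then $\gamma$ is nonincreasing in $c_i$ for all sub-losses in $\mathcal C_\kappa$ and all $c_{-i}$ if and only if $\rho_i\ge\rho_j$ on $\Sigma$ for all $j$.*

***Proof.*** Here $B=0$. For $|J|\ge2$ the matrix defining $\Delta_J$ has two proportional rows, so only the conditions (8) remain. $\square$

This covers linear models with arbitrary smooth targets, without any assumption on the trajectories.

**Remark 4.** The larger determinants are needed in general. For small $\eta>0$, take $I=(-1,2)^3$ and
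$$F=x_1+x_2+x_3-1-\tfrac\eta2(x_2+2x_3)^2,\qquad t=4x_1+3x_2+x_3.$$
Then $\kappa=0$ is admissible and $\rho_1>\rho_2>\rho_3$. For $i=1$, however, direct expansion gives $\Delta_{\{2,3\}}=-\eta$. Thus convexity of the sub-losses cannot replace (C), even for an almost linear model.

### 6.2 Arbitrary accuracy-rewarding sub-losses

In two dimensions the monotonicity pattern does not depend on the sub-losses. In higher dimensions this is true only in a degenerate case.

**Theorem 6.2.** *Let $M\ge3$. The estimate $\gamma$ is monotone in $c_i$ for all smooth sub-losses and all $c_{-i}$ if and only if the restriction of $t$ to $\Sigma^\circ$ is a monotone function of $x_i$ alone.*

*Sketch of proof.* Suppose that $t$ differs at two points $P$ and $Q$ of one slice. Smoothed step losses make the fit move from near $P$ to near $Q$ and back as $c_i$ grows. Appendix B contains the full proof.

## 7 Correspondence to empirical results

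The simulations of Hu and Kash use squared losses, and they usually show monotonicity in every weight. We now reconcile this with Corollary 6.1.1.

### 7.1 Distributions near the model

The next theorem gives a rigorous form of the linear approximation that Hu and Kash suggest. It holds over the whole range of $c_i$.

**Theorem 7.1.** *Let $F$ and $t$ be $C^2$ near a compact box $\mathcal K$ on which no partial derivative of $F$ vanishes. There are constants $\varepsilon_0,C_0>0$, depending only on $F$, $t$ and $\mathcal K$, with the following property. Suppose that $\hat r$ and $\Sigma$ lie in $\mathcal K$, that $\varepsilon=\max_ja_j<\varepsilon_0$, and that the sub-losses are squared losses. Then $\gamma$ is strictly monotone in $c_i\in[0,\infty)$ whenever*
$$\Big|\rho_i-\sum_{j\in N}\pi_j\rho_j\Big|>C_0\varepsilon\quad\text{at }\hat r,\qquad\text{where }\pi_j=\frac{F_j^2/c_j}{\sum_{k\in N}F_k^2/c_k}.$$

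***Proof.*** Condition (C) holds for small $\varepsilon$. In (6) we then have $q_j=1/(x_jF_j)$, $\|z\|_1=2$ and $|b_j|\le2\beta$. Put $S=\sum_{j\in N}x_jF_j=O(\varepsilon)$.

By (2), $x_jF_j=S\pi_j(x)$ along $\xi$, so $\omega_j=-S\pi_j(x)(\nu+b_j)$. Eliminating $\nu$ with $\sum\omega_j=1$ gives
$$\omega_j=\pi_j(x)\Big(1+S\Big(\sum_{k\in N}\pi_k(x)b_k-b_j\Big)\Big)=\pi_j(\hat r)\,(1+O(\varepsilon)),$$
uniformly in the weights. Also $\rho_j(x)=\rho_j(\hat r)+O(\varepsilon)$. So the right side of (5) has a fixed strict sign along $\xi$, and Lemma 4.1 finishes the proof. $\square$

Near the model, monotonicity can therefore fail only when the other weights nearly balance $\rho_i$ against an average of the remaining ratios.

**Remark 5.** Hu and Kash ask whether a linear model forces linear trajectories. With squared losses it does, because the proof above gives the constant value $\omega_j=\pi_j$. With general convex losses it does not. Indeed, Corollary 6.1.1 applied to a linear target gives a non-monotone curve, which is impossible on a straight trajectory.

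### 7.2 Skewness at any distance from the model

We return to the original coordinates. Let $r_j=E[X^j]$ for $j=1,2,3$, and put
$$t(r)=\frac{r_3-3r_1r_2+2r_1^3}{(r_2-r_1^2)^{3/2}},\qquad u=\frac{r_2}{r_1^2},\qquad v=\frac{r_3^2}{r_2^3}.$$

**Definition 7.1** (Regular scale–shape family). A family of positive random variables is *regular* if
$$\mathcal R_\Theta=\{r\in(0,\infty)^3:v>1,\ u=U(v)\}$$
for a $C^2$ function $U>1$ with $U'>0$, and its skewness is a strictly increasing function $g(v)$.

Appendix C.1 verifies that the log-normal, log-logistic, Weibull and Gamma families are regular. These include three of the four families used for skewness by Hu and Kash. The next theorem needs neither (C) nor the existence of all the axis points.

**Theorem 7.2.** *Consider a regular family. Let $p$ be any nondegenerate distribution on $[0,\infty)$ with a finite third moment and $\hat r\notin\mathcal R_\Theta$.*

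1. *For all accuracy-rewarding sub-losses, $c_1=0$ is optimal, and no weights recover the skewness exactly.*
2. *For squared losses, $|\gamma-\Gamma|$ is nondecreasing in $c_1\ge0$ and nonincreasing in $c_3>0$, for all values of the other weights. The sign of $\gamma-\Gamma$ never changes, so $\gamma$ is monotone in both weights.*
3. *For squared losses, there are $c_1,c_3>0$ for which $\gamma$ is not monotone in $c_2$.*

*Sketch of proof.* The orthant constraint gives (1). For (2), dividing the loss by a suitable power of the scale produces a single-crossing property. For (3), we construct a trajectory that returns to its initial skewness. Appendix C contains the full proof.

## 8 Conclusions

The slope comparison of Hu and Kash is the two-dimensional case of an ordering of sensitivity ratios. In any dimension, the sub-properties at the two ends of this order bound the attainable estimates and determine the best weights. Their weights also act monotonically when the sub-losses curve enough. A weight strictly inside the order has no such guarantee over the class of sub-losses. For skewness, the first and third moments play the role of the two ends, and the best choice is to leave the mean unscored.

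## 9 Discussion

Several questions remain. First, Theorem 6.1 requires an admissible floor. Below such a floor the fit can jump within a slice, and we have no exact criterion apart from Theorem 6.2. Second, the weights in (7) depend on the unknown distribution, whereas the recommendation in Theorem 7.2(1) does not. Third, the Beta family is not closed under scaling, so Theorem 7.2 does not cover it. Finally, we have kept the framework of Problem 1, with separable losses and a model of dimension $M-1$.

## References

- I. Andrews, J. Chen and O. Tecchio (2025). The purpose of an estimator is what it does: Misspecification, estimands, and over-identification. arXiv:2508.13076.
- A. Ben-Tal and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications* 139.
- P. Dziewulski and J. K.-H. Quah (2021). Comparative statics with linear objectives: normal demand, monotone marginal costs, and ranking multi-prior beliefs. University of Sussex Working Paper 01-2021.
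- A. R. Hall and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. *Journal of Econometrics* 114.
- N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto (2019). Topology of Pareto sets of strongly convex problems. arXiv:1904.03615.
- L. Hu and I. A. Kash (2025). Choice of scoring rules for indirect elicitation of properties with parametric assumptions. arXiv:2506.17880.
- N. Lambert, D. Pennock and Y. Shoham (2008). Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*.
- P. Milgrom and C. Shannon (1994). Monotone comparative statics. *Econometrica* 62.
- A. J. Patton (2020). Comparing possibly misspecified forecasts. *Journal of Business & Economic Statistics* 38.
- P. A. Samuelson (1947). *Foundations of Economic Analysis*. Harvard University Press.
- L. J. Savage (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66.
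- W. R. van Zwet (1964). *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam.

## A Proofs for the determinant criterion

We first show that a suitable $\ell_i$ makes the fit visit a prescribed part of the path $\xi$.

**Lemma A.1.** *In the setting of Lemma 4.2, let $0<s_1<s_2<a_i$. Replace $\ell_i$ by the loss with $\ell_i'(z)=ze^{nz}$. For all large $n$, each $\xi(s)$ with $s\in[s_1,s_2]$ is the unique minimizer for a weight $c_i=\psi(s)$, where $\psi$ is strictly decreasing on $[s_1,s_2]$.*

***Proof.*** The path does not depend on $\ell_i$. By (2) and (3), the derivative of $\sum_{j\in N}c_j\ell_j(\xi_j(s))$ is $-h(s)$, where
$$h=\lambda F_i=F_i\,\frac{\sum_{j\in N}c_j\ell_j'}{\sum_{j\in N}F_j}.$$
The last expression is continuous on $\Sigma$ and vanishes only at $A_i$. So $h$ is positive, bounded and $C^1$ on $(0,a_i)$, and it is bounded away from zero on $(0,s_2]$.

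Let $\psi(s)=h(s)/(se^{ns})$. Choose $\delta>0$ with $[s_1-\delta,s_2+\delta]\subset(0,a_i)$. For large $n$, the derivative of $\log\psi$ is negative on this interval. The bounds on $h$, together with a factor $e^{n\delta}$, also give $\psi>\psi(s_1)$ on $(0,s_1-\delta]$ and $\psi<\psi(s_2)$ on $[s_2+\delta,a_i)$.

Along $\xi$, the total loss has derivative $\ell_i'(s)(c_i-\psi(s))$. If $c_i=\psi(s_0)$ with $s_0\in[s_1,s_2]$, this is negative before $s_0$ and positive after it. Every minimizer lies on $\xi$, so $\xi(s_0)$ is the only one. $\square$

Since $\ell_i''/\ell_i'=n+1/z$, this loss lies above any given floor when $n$ is large.

***Proof of Theorem 6.1.*** For sub-losses in $\mathcal C_\kappa$ we have $H=B+\operatorname{diag}(d)$, where $d_j=F_j(\ell_j''/\ell_j'-\kappa_j)>0$. By admissibility, Lemma 4.2 applies. Put
$$D=\begin{pmatrix}H_{NN}&-F_N\\F_N^\top&0\end{pmatrix}.$$
In an orthonormal basis of $\mathbb R^N$ whose first vector is parallel to $F_N$, expansion gives $\det D=\|F_N\|^2\det(H|_{V_i})>0$. Here $H|_{V_i}$ is the restricted quadratic form, with determinant $1$ when $M=2$.

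Equation (3) says that $D\binom{\dot\xi_N}{\mu}=-\binom{H_{Ni}}{F_i}$. The Schur complement formula, followed by expansion in the diagonal entries $d_j$, gives
$$\det D\;\nabla t\cdot\dot\xi=\det\begin{pmatrix}H_{NN}&-F_N&H_{Ni}\\F_N^\top&0&F_i\\t_N^\top&0&t_i\end{pmatrix}=\sum_{\emptyset\ne J\subseteq N}\Delta_J\prod_{j\in N\setminus J}d_j.\tag{9}$$
The term for $J=\emptyset$ vanishes because its matrix has a zero column. Together with (4), this proves sufficiency in (1).

*Necessity in (1).* Suppose that $\Delta_J(x^0)<0$ at some $x^0\in\Sigma^\circ$. Take $d_j=1/R$ on $J$ and $d_j=R$ on $N\setminus J$. For large $R$ the term indexed by $J$ dominates, and the right side of (9) is negative.

For $j\in N$, choose a positive continuous function $\delta_j$ on $(0,a_j]$ that equals $1/z$ near zero and satisfies $\delta_j(x_j^0)=d_j/F_j(x^0)$. Set $c_j=1$ and
$$\ell_j'(z)=F_j(x^0)\exp\int_{x_j^0}^z(\kappa_j+\delta_j).\tag{10}$$
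These losses have the form (1) and lie above the floor. They satisfy (2) on $N$ at $x^0$, so $\xi$ passes through $x^0$. By (9), $t\circ\xi$ has a negative derivative there. Lemma A.1 now supplies $\ell_i$ and an interval of weights on which $\gamma$ strictly increases. Replacing $t$ by $-t$ gives the other direction.

*Part (2).* Start from the losses (10), and choose $s_1<s_2$ with $t(\xi(s_1))>t(\xi(s_2))$. By hypothesis, another positive vector $d'$ makes the right side of (9) positive at $x^0$.

Change each $\delta_j$ only within distance $\epsilon$ of $x_j^0$, so that $\delta_j(x_j^0)=d_j'/F_j(x^0)$. Keep it positive and continuous, and keep it bounded on that neighborhood uniformly in $\epsilon$. The new losses (10) converge uniformly to the old ones as $\epsilon\to0$. Their minimizers on $\Sigma_{s_1}$ and $\Sigma_{s_2}$ therefore converge to the old unique minimizers, and the strict inequality persists for small $\epsilon$.

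The new path still passes through $x^0$, where $t\circ\xi$ now has a positive derivative. So $t\circ\xi$ is not monotone. Apply Lemma A.1 to an interval containing $s_1$, $s_2$ and a neighborhood of $x_i^0$.

*Part (3).* Let $O_\pm$ be the open set of points in $\Sigma^\circ$ at which $\pm\Delta_J>0$ for some $J$. By (8) and the hypothesis, these two sets cover $\Sigma^\circ$. If both sign conditions fail, both sets are nonempty. They then intersect, because $\Sigma^\circ$ is connected, and (2) applies. The converse follows from (1). $\square$

## B Proof for arbitrary sub-losses

***Proof of Theorem 6.2.*** Sufficiency follows from Lemma 4.1 and the continuity of $t$. For necessity, relabel so that $i=1$.

We first show that $t$ is constant on each $\Sigma_s\cap\Sigma^\circ$. Suppose that it is not. This set is connected, and its tangent spaces are spanned by directions that involve only two coordinates. After relabeling, there are therefore $P,Q\in\Sigma^\circ$ that differ only in coordinates 2 and 3, with
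$$P_1=Q_1=s,\qquad P_2<Q_2,\qquad P_3>Q_3,\qquad t(P)\ne t(Q).$$

Let $P^\pm\in\Sigma^\circ$ have first coordinate $s\pm\epsilon$ and agree with $P$ from coordinate 3 onwards. For small $\epsilon>0$, three facts hold:

- $P_2^+<P_2^-<Q_2$.
- The values $t(P^+)$ and $t(P^-)$ lie strictly on the same side of $t(Q)$.
- $F(s+\epsilon,P_2^-,Q_3,P_4,\dots,P_M)<0$.

Define the nondecreasing step functions
$$\begin{aligned}
h_1(z)&=\mathbf 1[z>s-\epsilon]+2\cdot\mathbf 1[z>s]+100\cdot\mathbf 1[z>s+\epsilon],\\
h_2(z)&=2\cdot\mathbf 1[z>P_2^+]+\mathbf 1[z>P_2^-]+100\cdot\mathbf 1[z>Q_2],\\
h_3(z)&=2\cdot\mathbf 1[z>Q_3]+100\cdot\mathbf 1[z>P_3],\\
h_j(z)&=100\cdot\mathbf 1[z>P_j]\qquad(j\ge4).
\end{aligned}$$
Consider the cost $c_1h_1+\sum_{j\ge2}h_j$ on $\Sigma$, with $c_1\ge1/4$. The points $P^+$, $Q$ and $P^-$ cost $3c_1+2$, $c_1+3$ and $4$, respectively.

No other point is optimal. A point that activates a step of height 100 costs at least 25. For the remaining points we use the fact that $x\le x'$ forces $x=x'$ on $\Sigma$.

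- If $x_3\le Q_3$, the third fact gives $x_2>P_2^-$. Either $x_1\le s$ and $x=Q$, or the cost is $3c_1+3$.
- If $x_3>Q_3$ and $x_2\le P_2^+$, then $x=P^+$.
- If $x_3>Q_3$ and $x_2>P_2^+$, the cost is at least 4. Equality forces $x=P^-$.

So for $c_1=1/4$, $3/4$ and $2$, the unique minimizers are $P^+$, $Q$ and $P^-$, in that order.

Now replace each $\mathbf 1[z>b]$ by $\chi(n(z-b))$, where $\chi$ is smooth and nondecreasing, equals 0 on $(-\infty,0]$ and equals 1 on $[1,\infty)$. Add $z^2/n$ to each function. This gives smooth sub-losses $\ell_j^n$ of the form (1). They converge pointwise to $h_j$, and $\liminf\ell_j^n(z_n)\ge h_j(z)$ whenever $z_n\to z$. Hence every limit of their minimizers on the compact set $\Sigma$ minimizes the step cost.

For large $n$, all minimizers at the three weights are thus close to $P^+$, $Q$ and $P^-$. By the second fact, $\gamma$ is not monotone, which is a contradiction.

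It follows that $t=f(x_1)$ on $\Sigma^\circ$ for some function $f$. Choose sub-losses satisfying (C) and apply Lemma A.1. This shows that $f$ is monotone on every compact subinterval of $(0,a_1)$, and hence on $(0,a_1)$. $\square$

## C Proofs for the skewness property

### C.1 Examples of regular families

The pair $(u,v)$ determines $r$ up to the scaling $(br_1,b^2r_2,b^3r_3)$. It therefore suffices to find a shape parameter $\sigma$ such that $u$ and $v$ are smooth with positive derivatives, $v$ has range $(1,\infty)$, and skewness strictly increases.

For the Gamma family with shape $1/\sigma$, we have $u=1+\sigma$ and $v=(1+2\sigma)^2/(1+\sigma)$. The skewness is $2\sqrt\sigma$.

The other three families have the form $bZ^\sigma$. Here $Z$ is standard log-normal or standard exponential with $\sigma>0$, or standard log-logistic with $0<\sigma<1/3$. The function $K(z)=\log E[Z^z]$ is analytic and strictly convex, so
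$$(\log u)'=2\big(K'(2\sigma)-K'(\sigma)\big)>0,\qquad(\log v)'=6\big(K'(3\sigma)-K'(2\sigma)\big)>0.$$
Clearly $v\to1$ as $\sigma\to0$. At the other endpoint $v\to\infty$. This follows from $v=e^{3\sigma^2}$, from Stirling's formula, and from $E[Z^z]=\pi z/\sin\pi z$, respectively.

Van Zwet (1964, §2.2) proved that an increasing convex transformation does not decrease skewness, provided that the third moments are finite. Applying this to $y\mapsto y^{\sigma'/\sigma}$ for $\sigma'>\sigma$ shows that skewness is nondecreasing in $\sigma$. It is analytic in $\sigma$. It is also unbounded, because normalizing $r_2=1$ gives $t\ge\sqrt v-3$ when $v\ge9$. Hence it is strictly increasing.

### C.2 Proof of Theorem 7.2

***Proof.*** Write $\hat u,\hat v$ for the values of $u,v$ at $\hat r$. Both exceed 1 by Jensen's inequality. Every distribution on $[0,\infty)$ satisfies $r_1r_3\ge r_2^2$ by Cauchy–Schwarz, so $1<U(v)\le v$. We can therefore extend $U$ continuously by setting $U(v)=v$ for $v\le1$.

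On $(0,\infty)^3$, the function $F=U(v)-u$ strictly increases in $r_1$ and $r_3$ and strictly decreases in $r_2$. Where $v>1$, it is $C^2$ with nonzero partial derivatives. Suppose first that $F(\hat r)>0$. Then $\Sigma$ is the part of $\{F=0\}$ on which
$$r_1\le\hat r_1,\qquad r_2\ge\hat r_2,\qquad r_3\le\hat r_3.\tag{11}$$
There $u\ge\hat u>1$, so $\Sigma\subseteq\mathcal R_\Theta$. If instead $F(\hat r)<0$, the inequalities (11) are reversed, and $v\ge\hat v>1$ gives the same inclusion.

The proof of Lemma 4.1 uses an axis point only when its weight is zero, so the lemma applies. The point $A_1$ exists, since it is the model point with $r_2=\hat r_2$ and $r_3=\hat r_3$. If any weight is zero and a minimizer exists, the dominance argument still excludes points outside $\Sigma$, because it strictly improves every nonzero coordinate and the only possible zero of $F$ on an axis lies in $\Sigma$.

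*Part (1).* Differentiation gives
$$\frac{\partial t}{\partial r_1}=\frac{3(r_1r_3-r_2^2)}{(r_2-r_1^2)^{5/2}}.$$
Both $\hat r$ and $A_1$ satisfy $r_1^2<r_2$ and $r_1r_3\ge r_2^2$. So this derivative is positive inside the segment between them.

If $F(\hat r)>0$, it follows that $g(\hat v)=t(A_1)<\Gamma$. Also, (11) gives $v\le\hat v$ on $\Sigma$. Thus
$$\gamma(c)\le t(A_1)<\Gamma\quad\text{for all }c.$$
If $F(\hat r)<0$, both inequalities are reversed. This proves (1) and the assertion about the sign in (2).

*Part (2).* We use a single-crossing argument in the manner of Milgrom and Shannon (1994). Fix $i\in\{1,3\}$, and parametrize the model by $v$ and $b=r_i^{1/i}$. Then $r_j=b^jn_j(v)$, where
$$\begin{aligned}
&n_2=U,\quad n_3=(vU^3)^{1/2}&&\text{if }i=1,\\
&n_1=v^{-1/6}U^{-1/2},\quad n_2=v^{-1/3}&&\text{if }i=3.
\end{aligned}$$
These functions strictly increase when $i=1$ and strictly decrease when $i=3$.

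Let $G(b,v)=\sum_{j\ne i}c_j(b^jn_j(v)-\hat r_j)^2$. Put $k=3$ if $i=1$ and $k=2$ if $i=3$, so that $j\le k\le2j$ for both indices $j\ne i$. For $v<v'$,
$$\frac{G(b,v')-G(b,v)}{b^k}=\sum_{j\ne i}c_j\Big[b^{2j-k}\big(n_j(v')^2-n_j(v)^2\big)-2\hat r_jb^{j-k}\big(n_j(v')-n_j(v)\big)\Big].$$
The right side strictly increases in $b$ when $i=1$, and strictly decreases in $b$ when $i=3$.

When $i=1$, a smaller shape that is weakly preferred at $b$ is therefore strictly preferred at every larger scale. So every selection of minimizers of $G(b,\cdot)$ is nonincreasing in $b$. When $i=3$, every such selection is nondecreasing.

Suppose that $F(\hat r)>0$. By Lemma 4.1(3) and (11), raising a positive $c_i$ strictly raises $b$. So $\gamma=g(v)$ is nonincreasing in $c_1$ and nondecreasing in $c_3$. Since $\gamma<\Gamma$, this is the claim. If $F(\hat r)<0$, then $b$ falls and $\gamma>\Gamma$, which gives the same conclusion for the error. The endpoint $c_1=0$ is covered by (1).

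*Part (3).* On the model, $r_3/r_1^3=(vU^3)^{1/2}$ increases from 1 to $\infty$ with $v$. So the model is a $C^2$ graph $r_2=R(r_1,r_3)$ over $\{r_3>r_1^3>0\}$. Both partial derivatives of $R$ are positive, and $R(br_1,b^3r_3)=b^2R(r_1,r_3)$.

Let $y_b=(b\hat r_1,b^3\hat r_3)$ for $b>0$. These are exactly the points with the same model skewness $\gamma_0$ as $y_1$, which is the fit for $c_2=0$. Write $R^0,R_1^0,R_3^0$ for $R$ and its partial derivatives at $y_1$. By misspecification, $R^0\ne\hat r_2$. By homogeneity, $y_b$ is stationary for the total loss exactly when
$$\begin{aligned}
c_1\hat r_1(b-1)&=c_2(\hat r_2-b^2R^0)\,bR_1^0,\\
c_3\hat r_3(b^3-1)&=c_2(\hat r_2-b^2R^0)\,R_3^0/b.
\end{aligned}\tag{12}$$
For positive weights, (12) forces $b\ne1$ and
$$\frac{c_1}{c_3}=\frac{\hat r_3R_1^0}{\hat r_1R_3^0}\,b^2(b^2+b+1).$$
So $c_1$ and $c_3$ determine $b$, and then (12) determines $c_2$. For fixed $c_1$ and $c_3$, at most one positive $c_2$ can therefore give $\gamma=\gamma_0$.

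Take $b$ near 1, with $b-1$ of the same sign as $\hat r_2-R^0$. The positive weights
$$c_1=\frac{bR_1^0}{\hat r_1},\qquad\bar c_2=\frac{b-1}{\hat r_2-b^2R^0},\qquad c_3=\frac{R_3^0}{\hat r_3\,b(b^2+b+1)}$$
solve (12). As $b\to1$, the weight $\bar c_2$ tends to zero, while $c_1$ and $c_3$ have positive limits.

Fix a small closed disc about $y_1$ in the domain of $R$. For $b$ close enough to 1, the disc contains $y_b$, and two facts hold for all $c_2\in[0,\bar c_2]$. The total loss is strictly convex on the disc, and every point outside the disc has a larger loss than $y_1$. The minimizer is thus unique and continuous in $c_2$ on this interval. It equals $y_1$ at $c_2=0$ and $y_b$ at $c_2=\bar c_2$.

Hence $\gamma=\gamma_0$ at both ends of $[0,\bar c_2]$ and nowhere between them. So $\gamma$ is not monotone in $c_2$. $\square$
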